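# THE VALUE OF SEQUENTIAL MEASUREMENT IN LINEAR PROGRAMS WITH UNCERTAIN OBJECTIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker has a Gaussian prior on $M$ objective coefficients of a bounded linear program (LP) and may take $N$ noisy measurements before choosing a solution. We compare the Bayes-optimal sequential policy with the best plan that fixes all measurements in advance. Both are scored by expected objective value in excess of the worst solution under the prior mean. For independent priors, we prove that the largest possible ratio is $\min\{N^{1/4},M^{1/6}\}$, up to powers of $\log M$. The upper bound holds for every bounded feasible region and all noise levels. The lower bound uses an LP with exponentially many auxiliary variables. For arbitrary correlated priors, the ratio is $O((M\log M)^{1/3})$, and it is polylogarithmic in $M$ for packing, complete transportation, and acyclic routing problems.

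**Key words.** optimal learning, value of information, adaptivity gap, stochastic programming, decoupling

**AMS subject classifications.** 90C05, 90C15, 62L05, 60G15

## 1. Introduction.

Let

$$V(c)=\max\{c^Tx : Ax=b,\ x\ge 0\},\qquad x\in\mathbb R^m, \tag{1.1}$$

and suppose that $M$ of the $m$ objective coefficients are uncertain. Ryzhov and Powell [15] introduced the problem of spending a budget of $N$ noisy measurements on these coefficients so as to improve the final solution. Each measurement in their model is chosen after the previous ones have been seen. This feedback distinguishes the problem from a two-stage stochastic program with a fixed experiment, and it is why the optimal policy solves an intractable dynamic program. They derived a knowledge gradient (KG) heuristic and proved its consistency as $N\to\infty$.

Their analysis leaves open what the feedback is worth at a finite budget. The question matters because waiting for results is costly in the applications that motivate the model:

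1. *Logistics.* Trial contracts can run concurrently, whereas trying suppliers one after another may take years.
2. *Production.* Test markets are usually launched together, since each one delays a product.
3. *Agriculture.* Soil samples are collected and analyzed in batches.

We call a plan that fixes every measurement in advance a *batch design*. The ratio between the best sequential value and the best batch value is known as the adaptivity gap. A bound on it applies to KG and to every other sequential method at once.

Batch designs for ranking and selection go back to [8], and sequential KG policies for correlated beliefs to [7]. The closest results to ours concern stochastic probing, where one observes independent nonnegative variables and receives a monotone reward. The gap is constant for submodular rewards [4, 9]. A polylogarithmic gap was conjectured in [9] for subadditive rewards, and an $O(\log^2M)$ bound was proved in [13] for monotone norms. The value function of a general LP is not monotone in the magnitudes of its coefficients, so these results do not apply. The studies [14, 18] treat the frequentist sample complexity of related problems.

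Our question is also a decoupling problem for vector-valued martingales; see [5, 10] for background. Binary trees are the classical source of separations between sequential and nonsequential complexity [12, 16]. Used directly, a tree needs one coefficient per node and gives a gap of order only $\sqrt{\log M}$.

Our contributions are as follows. (1) In section 3, we bound the gap for independent priors by $\min\{N^{1/4},M^{1/6}\}$ times a power of $\log M$. The bound extends to correlated priors at the cost of the square root of a condition number. (2) In the same section, we prove the bound $O((M\log M)^{1/3})$ with no restriction on the correlations. (3) In section 4, we show that both exponents in the first bound are sharp. Thus the polylogarithmic bounds of stochastic probing fail without monotonicity, even for independent standard normal coefficients. (4) In section 5, we give polylogarithmic bounds for several standard LP families, under arbitrary correlations.

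These results compare optimal values. They do not provide an efficient algorithm for finding the best batch design.

## 2. Mathematical model.

The feasible region of (1.1) is nonempty and bounded. Let $P\subset\mathbb R^M$ be its projection onto the variables with uncertain coefficients. Every polytope arises in this way, up to translation. The prior mean is $c^0$, and the uncertain coefficients have a positive semidefinite covariance matrix $\Sigma$. Measuring coefficient $j$ returns its true value plus independent $\mathcal N(0,\lambda_j)$ noise, with $\lambda_j>0$. Vectors in $\mathbb R^M$ are padded with zeros when necessary.

A policy chooses each index $j^t$ as a function of the first $t$ observations, which generate the sigma-algebra $\mathcal F^t$. The posterior mean $c^t$ and covariance $\Sigma^t$ satisfy [7, 15]

$$c^{t+1}=c^t+v_tZ_{t+1},\qquad \Sigma^{t+1}=\Sigma^t-v_tv_t^T,\qquad v_t=\frac{\Sigma^te_{j^t}}{\sqrt{\lambda_{j^t}+\Sigma^t_{j^tj^t}}}. \tag{2.1}$$

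Here $Z_{t+1}$ is standard normal and independent of $\mathcal F^t$. The expected true value of the best final decision is $\mathbb EV(c^N)$ [15, Theorem 2.1]. Write $X=c^N-c^0$.

An *allocation* is a vector $n\in\mathbb Z_+^M$ with $\sum_jn_j\le N$. If $S$ is its support, let $\Lambda_n=\operatorname{diag}(\lambda_j/n_j)_{j\in S}$. Let $G(n)$ be the matrix $(\Sigma_{SS}+\Lambda_n)^{-1}$ padded with zeros. On any sample path with measurement counts $n$, Gaussian conditioning gives

$$\sum_t v_tv_t^T=\Sigma G(n)\Sigma=:\Gamma(n). \tag{2.2}$$

The batch design $n$ therefore moves the posterior mean by $Y_n\sim\mathcal N(0,\Gamma(n))$.

Let $\underline V$ be the minimum of $(c^0)^Tx$ over the feasible region. We compare

$$F^s=\sup_\pi\mathbb E^\pi V(c^N)-\underline V\qquad\text{and}\qquad F^b=\max_n\mathbb EV(c^0+Y_n)-\underline V.$$

If all solutions have the same prior mean value, these are the sequential and batch values of information. If all have nonnegative prior mean value, a bound $F^s\le\gamma F^b$ with $\gamma\ge1$ also holds without subtracting $\underline V$. Corollary 3.4 and Remark 4.3 discuss the alternative baseline $V(c^0)$.

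Define

$$h(y)=\max_{x\in P}y^Tx,\qquad \|y\|=\max_{z\in P-P}y^Tz,\qquad W^s=\sup_\pi\mathbb E^\pi h(X),\qquad W^b=\max_n\mathbb Eh(Y_n).$$

Throughout, $C$ is an absolute constant that may change between occurrences, $L=\log(2M)$, and $|\cdot|$ is the Euclidean norm. The vector $g$ is standard normal, and $g_S$ is $g$ with its entries outside $S$ set to zero.

**PROPOSITION 2.1.** *If $W^s\le\gamma W^b$, then $F^s\le(1+\gamma)F^b$. Moreover, for every policy, allocation $n$, and $z\in P-P$,*

$$\mathbb Eh(X)\le\mathbb E\|X\|,\qquad \mathbb E\|Y_n\|\le2W^b,\qquad z^T\Gamma(n)z\le\sigma^2:=2\pi (W^b)^2. \tag{2.3}$$

*In particular, $W^s\le\sqrt{2\pi N}\,W^b$.*

*Proof.* We have $\underline V+h(y)\le V(c^0+y)\le V(c^0)+h(y)$. Jensen's inequality gives $V(c^0)-\underline V\le F^b$. Thus $W^b\le F^b$ and $F^s\le F^b+W^s$.

The first inequality in (2.3) follows from $\mathbb EX=0$. The second follows from $\|y\|=h(y)+h(-y)$, and the third from $|z^TY_n|\le\|Y_n\|$. Finally, (2.2) and the Cauchy–Schwarz inequality give $\|X\|\le\sigma|(Z_1,\dots,Z_N)|$. ∎

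It therefore suffices to bound $W^s/W^b$, and we may assume $W^b>0$. We will use the following standard facts.

**LEMMA 2.2.** *Let $\xi=\sum_tw_tZ_{t+1}$, where $w_t$ is bounded and $\mathcal F^t$-measurable. Call $R=\sum_tw_tw_t^T$ the bracket of $\xi$.*

(a) *For every $z$, $\mathbb E\exp(z^T\xi-z^TRz/2)=1$.*

(b) *If $z^TRz\le s^2$ almost surely for all $z$ in a finite set $\mathc Z$, then $\mathbb E\max_{z\in\mathcal Z}z^T\xi\le s\sqrt{2\log|\mathcal Z|}$.*

(c) *If $R\preceq R_0$ for a deterministic matrix $R_0$, then $\mathbb E\phi(\xi)\le\mathbb E\phi(R_0^{1/2}g)$ for every convex $\phi$.*

*Proof.* Part (a) follows by successive conditioning, and (b) follows by summing exponential moments. For (c), take $g$ independent of everything else. By (a), the vector $\xi+(R_0-R)^{1/2}g$ has law $\mathcal N(0,R_0)$. Now apply Jensen's inequality. ∎

## 3. Upper bounds.

Let $\kappa$ be the condition number of the matrix obtained by scaling $\Sigma+\operatorname{diag}(\lambda_j/N)$ to have unit diagonal. It is always finite, and $\kappa=1$ for independent priors.

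**THEOREM 3.1.** *For every bounded LP, prior, and choice of noise variances,*

$$W^s\le C\sqrt\kappa\,L^4\min\{N^{1/4},M^{1/6}\}\,W^b.$$

*The same inequality holds for $F^s$ and $F^b$.*

The idea of the proof is as follows. If batch designs have little value, then few coordinates of the feasible region can be varied independently. The region then has small nets in the maximum norm. These nets do not depend on which coefficients are measured, so they also control sequential policies. The use of such nets in chaining is familiar in learning theory (compare [16]). The exponents come from the fact that a coefficient holds only a bounded amount of information.

### 3.1. Preliminaries.

A set $Q\subset\mathbb R^M$ *$\alpha$-shatters* an index set $S$ if there is a vector $\theta$ with the following property. For every $\epsilon\in\{\pm1\}^S$, some $z\in Q$ satisfies $\epsilon_j(z_j-\theta_j)\ge\alpha$ for all $j\in S$.

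We use the covering theorem of [2]; see also [3, Theorem 12.8]. Suppose that $Q\subset[-3,3]^M$, $0<\alpha\le3$, and $d\ge1$. If $Q$ does not $\alpha$-shatter any set of more than $d$ indices, then it has an $8\alpha$-net $T\subset Q$ in $\ell_\infty$ with

$$\log|T|\le Cd\log^2(6M/\alpha). \tag{3.1}$$

We also use two Gaussian inequalities [11]. Sudakov's inequality states that a finite set $\mathcal Z$ that is $\rho$-separated in the Euclidean norm satisfies $\rho\sqrt{\log|\mathcal Z|}\le C\,\mathbb E\max_{z\in\mathcal Z}g^Tz$. Dudley's inequality bounds this expectation by $C\int_0^\infty\sqrt{\log\mathcal N(\mathcal Z,\rho)}\,d\rho$, where $\mathcal N(\mathcal Z,\rho)$ is the Euclidean covering number.

The next lemma is the core of the proof. The number $K$ is roughly how many coefficients the budget can reveal.

**LEMMA 3.2.** *Let $K\le\min\{M,N\}$ be a power of two. Let $Q=-Q$ be a polytope in at most $M$ coordinates, and write $\|y\|_Q=\max_{z\in Q}y^Tz$. Suppose that*

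$$\mathbb E\|g_S\|_Q\le\sqrt{3\max\{1,|S|/K\}}\qquad\text{whenever }|S|\le N. \tag{3.2}$$

*Let $\xi$ be as in Lemma 2.2, with bracket $R\preceq\operatorname{diag}(u)$. Suppose that the random vector $u$ has entries in $[0,1]$, has at most $N$ nonzero entries, and satisfies $\sum_ju_j\le2K$. Then*

$$\mathbb E\|\xi\|_Q\le CL^3\min\{K^{1/4},\sqrt{M/K}\}.$$

*Proof.* For $z\in Q$ and $|S|\le K$, (3.2) gives $\sqrt{2/\pi}\,|z_S|\le\sqrt3$, whence $|z_S|^2\le5$. Consequently $Q$ lies in the cube $[-3,3]^M$, and

$$z^TRz\le\min\{40,\ 2K\|z\|_\infty^2\}\qquad\text{for all }z\in2Q. \tag{3.3}$$

**Nets.** Let $D=\min\{M,N\}$ and $I=\lfloor\log_2\sqrt{KD}\rfloor$. For $0\le i\le I$, let $\alpha_i=3\cdot2^{-i}$.

Suppose that $Q$ $\alpha_i$-shatters a set $S$ of size $d\le N$. Matching the signs of $g_S$ shows that $\mathbb E\|g_S\|_Q\ge\alpha_id\sqrt{2/\pi}$. By (3.2),

$$d\le\max\left\{\frac{\sqrt5}{\alpha_i},\frac5{K\alpha_i^2}\right\}<d_i:=\max\{2^i,4^i/K\}\le D.$$

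In particular, no set of size $N$ is shattered. Subsets of shattered sets are shattered, so the bound $d<d_i$ holds for all shattered sets. By (3.1), $Q$ has an $8\alpha_i$-net $T_i\subset Q$ in $\ell_\infty$ with $\log|T_i|\le CL^2d_i$. We take $T_0=\{0\}$.

Let $p_i(z)$ be a point of $T_i$ nearest to $z$, and set $\mathcal Z_i=\{p_i(z)-p_{i-1}(z):z\in Q\}\subset2Q$. Its elements have maximum norm at most $72\cdot2^{-i}$, and $\log|\mathcal Z_i|\le CL^2d_i$. Furthermore,

$$\mathbb E\|\xi\|_Q\le\sum_{i=1}^IE_i+8\alpha_I\,\mathbb E\|\xi\|_1,\qquad E_i:=\mathbb E\max_{z\in\mathcal Z_i}z^T\xi. \tag{3.4}$$

**Fine scales.** The vector $\xi$ is supported on the support of $u$, and $\mathbb E|\xi|^2=\mathbb E\operatorname{tr}R\le2K$. Thus $\mathbb E\|\xi\|_1\le\sqrt{2KD}$, and the last term of (3.4) is at most $C$.

If $2^i>K$, then $d_i=4^i/K$. Lemma 2.2(b) and (3.3) give $E_i\le CL$. These scales contribute at most $CL^2$ in total.

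**Coarse scales, first bound.** If $2^i\le K$, then $d_i=2^i$, and the same two facts give

$$E_i\le CL\,2^{i/2}\min\{1,\sqrt K\,2^{-i}\}.$$

These bounds decay geometrically on both sides of $2^i=\sqrt K$. Their sum is at most $CLK^{1/4}$.

**Coarse scales, second bound.** Fix $i$ with $2^i\le K$. Since $R$ is dominated by the identity, Lemma 2.2(c) gives $E_i\le\mathbb E\max_{z\in\mathcal Z_i}g^Tz$. Choose $H=CL^22^i$ so that $H\ge\max\{1,\log|\mathcal Z_i|\}$, and put

$$a=144\cdot2^{-i},\qquad p=\frac K{4M},\qquad \rho_0=a\sqrt{32H/p}.$$

Form a random set $S$ by including each coordinate independently with probability $p$. Markov's inequality gives $\mathbb P(|S|>K)\le1/4$.

Take $z,z'\in\mathcal Z_i$ with $|z-z'|\ge\rho_0$. The quantity $|(z-z')_S|^2/a^2$ is a sum of independent variables in $[0,1]$, with mean at least $32H$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-4H}$. There are at most $e^{2H}$ such pairs. Hence some $S$ with $|S|\le K$ satisfies

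$$|(z-z')_S|\ge\sqrt{p/2}\,|z-z'|$$

for all of them.

Apply Sudakov's inequality to the projection onto $S$ of a $\rho$-separated subset of $\mathcal Z_i$. By (3.2), the expected maximum over this projection is at most $2\sqrt3$. Therefore

$$\sqrt{\log\mathcal N(\mathcal Z_i,\rho)}\le\frac C{\rho\sqrt p}\qquad\text{for }\rho\ge\rho_0.$$

The diameter of $\mathcal Z_i$ is at most $a\sqrt M\le\rho_0\sqrt M$. Dudley's inequality now gives

$$E_i\le C\rho_0\sqrt H+\frac{CL}{\sqrt p}\le\frac{C(aH+L)}{\sqrt p}\le CL^2\sqrt{M/K}.$$

Summing over the at most $CL$ coarse scales completes the proof. ∎

### 3.2. Main result.

*Proof of Theorem 3.1.* Rescale the coefficients, and rescale the corresponding variables inversely, so that $\Sigma'=\Sigma+\operatorname{diag}(\lambda_j/N)$ has unit diagonal. Then $\lambda_j\le N$ for all $j$. Let $\mu_-\le1\le\mu_+$ be the extreme eigenvalues of $\Sigma'$.

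For an allocation $n$ with support $S$, we have $\Lambda_n\succeq\operatorname{diag}(\lambda_j/N)_{j\in S}$. Thus

$$\tfrac12\mu_-(I+\Lambda_n)\preceq\Sigma_{SS}+\Lambda_n\preceq\mu_+(I+\Lambda_n).$$

Let $u_j(n)=n_j/(n_j+\lambda_j)$ and $U(n)=\operatorname{diag}(u(n))$. Inverting gives

$$U(n)/\mu_+\preceq G(n)\preceq2U(n)/\mu_-. \tag{3.5}$$

Let $n^t$ be the counts after $t$ measurements. Then $v_t=\Sigma w_t$, where

$$w_t=\frac{e_{j^t}-G(n^t)\Sigma e_{j^t}}{\sqrt{\lambda_{j^t}+\Sigma^t_{j^tj^t}}}.$$

We also have $\sum_tw_tw_t^T=G(n^N)$. For nonsingular $\Sigma$ this follows from (2.2). The general case follows by continuity in $\Sigma$ along each fixed sequence of indices.

Define

$$\xi=\sqrt{\mu_-/2}\,\sum_tw_tZ_{t+1},\qquad Q=\frac{\Sigma(P-P)}{2\sqrt{\mu_+}\,W^b}.$$

Then $\|X\|=\sqrt{8\kappa}\,W^b\|\xi\|_Q$, and the bracket of $\xi$ is at most $U(n^N)$. By (2.3), (3.5), and Lemma 2.2(c),

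$$\mathbb E\|U(n)^{1/2}g\|_Q\le1\qquad\text{for every allocation }n. \tag{3.6}$$

We group the coefficients by the cost of learning them. Put $K_j=N/\max\{1,\lambda_j\}\in[1,N]$. For each power of two $K<M$, let $J_K=\{j:K\le K_j<2K\}$. If $K^*$ is the least power of two that is at least $M$, let $J_{K^*}=\{j:K_j\ge K^*\}$. There are at most $CL$ groups, and $K\le N$ for every nonempty group.

Take $S\subset J_K$ of size $1\le d\le N$, and measure each of its elements $\lfloor N/d\rfloor\ge N/(2d)$ times. Since $\lambda_j\le N/K$, this allocation has

$$u_j\ge\frac1{1+2d/K}\ge\frac13\min\{1,K/d\}\qquad\text{for }j\in S.$$

Thus (3.6) implies (3.2) for the projection of $Q$ onto $J_K$.

If $K<M$, every allocation satisfies

$$\sum_{j\in J_K}u_j(n)\le\sum_{j\in J_K}\frac{n_j}{\max\{1,\lambda_j\}}\le2K.$$

Lemma 3.2 therefore applies to $\xi_{J_K}$. Its bound is at most $CL^3\min\{N^{1/4},M^{1/6}\}$, because $K\le N$ and

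$$\min\{K^{1/4},(M/K)^{1/2}\}\le(K^{1/4})^{2/3}\big((M/K)^{1/2}\big)^{1/3}=M^{1/6}.$$

If the last group is nonempty, it has at most $M\le K^*\le N$ elements. Lemma 2.2(c) and (3.2) then give $\mathbb E\|\xi_{J_{K^*}}\|_Q\le\sqrt3$.

Summing over the groups and applying Proposition 2.1 proves the theorem. ∎

### 3.3. Arbitrary correlations.

Strong correlations can make $\kappa$ large. The next result does not depend on $\kappa$, the budget, or the noise. Its proof uses the log-determinant potential known from linear bandits [1] to select a small number of batch designs.

**THEOREM 3.3.** *For every bounded LP and every prior with $\operatorname{rank}\Sigma\le d$,*

$$W^s\le C(d\log2d)^{1/3}\,W^b.$$

*The same inequality holds for $F^s$ and $F^b$.*

*Proof.* Restrict all matrices to the sum of the ranges of the $\Gamma(n)$. We may take $d$ to be the dimension of this space.

Let $\bar\Gamma$ maximize the determinant over the convex hull of the $\Gamma(n)$. The first-order optimality condition is $\operatorname{tr}(\bar\Gamma^{-1}\Gamma(n))\le d$ for all $n$. Put $\Theta_0=\bar\Gamma/d$. By (2.3), $\|\bar\Gamma^{1/2}g\|\le\sigma|g|$, so $\mathbb E\|\Theta_0^{1/2}g\|\le\sigma$.

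For $i=1,\dots,q$, let $\Theta_i=\Theta_{i-1}+\Gamma(n_i)$, where the allocation $n_i$ maximizes $\det\Theta_i$. Write $\Theta=\Theta_q$. The triangle inequality gives

$$\mathbb E\|\Theta^{1/2}g\|\le\sigma+2qW^b. \tag{3.7}$$

Since $\operatorname{tr}(\Theta_0^{-1}\Theta)\le d+qd^2$, the total increase in log-determinant is at most $d\log(1+qd)$. The increase caused by adding a fixed $\Gamma(n)$ can only shrink as $\Theta_i$ grows. Consequently,

$$\log\frac{\det(\Theta+\Gamma(n))}{\det\Theta}\le k:=\frac dq\log(1+qd)\qquad\text{for all }n. \tag{3.8}$$

Now fix a sequential policy and define

$$\Gamma_t=\sum_{s\le t}v_sv_s^T,\qquad R_t=(\Theta+\Gamma_t)^{-1},\qquad a_t=v_t^TR_tv_t.$$

All three are $\mathcal F^t$-measurable. With $R_{-1}=\Theta^{-1}$, the rank-one update formulas read

$$R_{t-1}-R_t=\frac{R_tv_tv_t^TR_t}{1-a_t},\qquad \frac{\det R_t}{\det R_{t-1}}=1-a_t.$$

It follows that $\sum_tR_tv_tv_t^TR_t\preceq\Theta^{-1}$ and, by (3.8), that $\sum_ta_t\le k$.

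Split $X=X'+X''$, where

$$X'=\sum_t\Theta R_tv_tZ_{t+1},\qquad X''=\sum_t\Gamma_tR_tv_tZ_{t+1}.$$

The bracket of $X'$ is at most $\Theta$. By Lemma 2.2(c), $\mathbb E\|X'\|$ is bounded by (3.7).

Next, $X''=\sum_s\eta_sv_s$ with $\eta_s=\sum_{t\ge s}(v_s^TR_tv_t)Z_{t+1}$. Orthogonality of martingale increments gives

$$\mathbb E|\eta|^2=\mathbb E\sum_tv_t^TR_t\Gamma_tR_tv_t\le\mathbb E\sum_ta_t\le k.$$

By (2.2), (2.3), and the Cauchy–Schwarz inequality, $\|X''\|\le\sigma|\eta|$. Hence $W^s\le C(q+\sqrt k)W^b$. Take $q=\lceil(d\log2d)^{1/3}\rceil$. ∎

These bounds also compare improvements over the prior optimum $V(c^0)$, after a change of scale.

**COROLLARY 3.4.** *Fix $\Sigma$, the noise variances, and $N$. Suppose that $\gamma\ge1$ and that $W^s\le\gamma W^b$ for every polytope $P$. Then, for every bounded LP, prior mean, and policy,*

$$\mathbb EV\big(c^0+X/(C\gamma)\big)\le\max_n\mathbb EV(c^0+Y_n).$$

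Dividing $X$ by $C\gamma$ amounts to dividing all prior and noise standard deviations by that factor. Theorems 3.1 and 3.3 supply admissible values of $\gamma$. The proof is in the appendix.

## 4. A matching lower bound.

**THEOREM 4.1.** *For all $M$ and $N$, there is a bounded LP with $M$ independent standard normal coefficients, all other coefficients zero, and a common noise variance, such that*

$$F^s\ge\frac{\min\{N^{1/4},M^{1/6}\}}{C\sqrt L}\,F^b>0.$$

We represent each node of a binary tree of depth $k$ by a block of $k$ coefficients. There are exponentially many blocks but only $k^3$ coefficients. We choose the blocks so that no batch design can exploit their overlap.

*Proof.* Let $k=\lfloor\min\{N^{1/2},M^{1/3}\}\rfloor$ and $\ell=\lfloor N/k^2\rfloor$. Set every noise variance to $2\ell$. We use $k^3$ coefficients, indexed by $(t,r,s)\in\{1,\dots,k\}^3$, and fix the variables of any remaining coefficients at zero.

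**The blocks.** A *leaf* is a string $\tau\in\{\pm1\}^k$. Its *nodes* are the prefixes $\tau_{<t}=(\tau_1,\dots,\tau_{t-1})$ for $1\le t\le k$. To each node $\nu$ of length $t-1$ we assign a block

$$B_\nu=\{(t,r,s_{\nu,r}):1\le r\le k\}.$$

We claim that the labels $s_{\nu,r}$ can be chosen so that

$$\sum_{\nu\in\mathcal V}\ \sum_{j\in B_\nu}u_j\le4k^3 \tag{4.1}$$

whenever $\mathcal V$ is the set of nodes of $k^2$ leaves, not necessarily distinct, and $u\in[0,1]^{k^3}$ has $\sum_ju_j\le k^2$.

By linearity, it suffices to consider the indicator $u$ of a set of size at most $k^2$. Choose the labels independently and uniformly. For fixed $\mathcal V$ and $u$, the left side of (4.1) is a sum of independent Bernoulli variables. Since $\mathcal V$ has at most $k^2$ nodes of each length, the mean is at most $k^2\cdot k^2/k=k^3$. Chernoff's bound shows that (4.1) fails with probability at most $e^{(e-5)k^3}$. There are at most $2^{k^3}$ choices of leaves and at most $2^{k^3}$ choices of $u$. Since $4e^{e-5}<1$, the claim follows.

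**The LP.** Let

$$x^\tau=\sum_{t=1}^k\tau_t\mathbf 1_{B_{\tau_{<t}}},\qquad P=\operatorname{conv}\{x^\tau\}.$$

To obtain the form (1.1), use the constraints $x=\mathbf 1+\sum_\tau p_\tau x^\tau$, $\sum_\tau p_\tau=1$, and $x,p\ge0$. The translation by $\mathbf 1$ does not affect expected values. Since $c^0=0$, we have $F^s=W^s$ and $F^b=W^b$, and the latter is positive.

**A sequential policy.** At stage $t$, measure each coefficient in $B_{\tau_{<t}}$ exactly $\ell$ times. Let $\tau_t$ be the sign of the sum of their posterior means. No coefficient with first index $t$ has been measured before, so this sum is $\mathcal N(0,k/3)$ given the past.

The policy uses $k^2\ell\le N$ measurements, and additional measurements cannot lower the expected value. Implementing $x^\tau$ gives

$$F^s\ge k\sqrt{2k/(3\pi)}. \tag{4.2}$$

**Batch designs.** Under an allocation $n$, the posterior means are independent with variances $u_j=n_j/(n_j+2\ell)$. These satisfy $\sum_ju_j\le N/(2\ell)\le k^2$. Give node $\nu$ the weight $\sum_{j\in B_\nu}u_j$.

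Select $k^2$ leaves greedily, each time maximizing the total weight of newly covered nodes. Let $\mathcal V$ be the set of covered nodes. By (4.1), some step gains at most $4k$. Hence, at the end, the uncovered nodes of every leaf have total weight at most $4k$.

Write $x^\tau=y^\tau+z^\tau$, where $y^\tau$ contains the terms whose nodes lie in $\mathcal V$. The set $\mathcal V$ is closed under taking prefixes. Thus $y^\tau$ is determined by the last covered node of $\tau$ and the following sign, and it takes at most $2k^3$ values. Each $Y_n^Ty^\tau$ has variance at most $k^2$. There are at most $2^k$ vectors $z^\tau$, and each $Y_n^Tz^\tau$ has variance at most $4k$. By Lemma 2.2(b),

$$\mathbb Eh(Y_n)\le k\sqrt{2\log(2k^3)}+\sqrt{4k}\sqrt{2k\log2}\le Ck\sqrt{\log2k}. \tag{4.3}$$

Dividing (4.2) by (4.3) proves the theorem. ∎

With fixed noise, the worst-case gap first rises and then falls with the budget. It peaks near $N=M^{2/3}$.

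**COROLLARY 4.2.** *Suppose that $\Sigma=I$, all $\lambda_j=2$, and $2\le N\le M$. The supremum of $F^s/F^b$ over bounded LPs and prior means lies between*

$$\frac1{C\sqrt L}\min\{N^{1/4},\sqrt{M/N}\}\qquad\text{and}\qquad CL^3\min\{N^{1/4},\sqrt{M/N}\}.$$

*Proof.* In the proof of Theorem 3.1, all coefficients fall into one group, with $N/4<K\le N$. This gives the upper bound.

For the lower bound, take $k=\lfloor\min\{\sqrt N,M/N\}\rfloor$ and $\ell=\lfloor N/k^2\rfloor$. In the construction above, replace each variable $x_j$ by $\ell$ variables constrained to equal $x_j/\sqrt\ell$, each with its own coefficient. This uses $k^3\ell\le M$ coefficients.

Measuring each copy once gives the posterior mean of the combined coefficient a variance of $1/3$. Any $n_j$ measurements of the copies give it a variance of at most $\min\{1,n_j/(2\ell)\}$. Thus (4.2) and (4.3) still hold. ∎

*Remark 4.3.* No polynomial bound on the ratio is possible if the baseline $\underline V$ is simply replaced by $V(c^0)$. Add to the LP of Theorem 4.1 an outside option whose known value is half the right side of (4.2). The sequential improvement over this option is still at least $k^{3/2}/C$. By (4.3) and Gaussian concentration, the batch improvement is at most $Cke^{-k/C}$.

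## 5. Structured examples.

Many LPs have a much smaller gap. In this section, the prior covariance and the noise variances are arbitrary. We first give a criterion based on symmetry under changes of sign.

**PROPOSITION 5.1.** *Let $T$ be an $M\times r$ matrix, and let $\mathcal B\subset\mathbb R^r$ be compact and invariant under changes of coordinate signs. Suppose that, for some $x^0$ and $\beta\ge1$,*

$$P-x^0\subset\operatorname{conv}(T\mathcal B)\subset\beta(P-P).$$

*Then $W^s\le C\beta\sqrt{\log2r}\,W^b$.*

*Proof.* The seminorm $\|y\|_{\mathcal B}=\max_{a\in\mathcal B}y^Ta$ is nondecreasing in each $|y_i|$. Let $s_i(n)$ be the standard deviation of $(T^TY_n)_i$. By Jensen's inequality and (2.3), $\|s(n)\|_{\mathcal B}\le\beta\sigma$ for every $n$. Put $\varepsilon_i=\max_ns_i(n)/r$. The triangle inequality gives $\|\varepsilon\|_{\mathcal B}\le\beta\sigma$.

Fix a policy, and let $\xi=T^TX$ and $s=s(n^N)$. Coordinates with $\varepsilon_i=0$ vanish identically. For the others, set $\eta_i=|\xi_i|/\sqrt{s_i^2+\varepsilon_i^2}$. We use the method of mixtures (see [1]). Integrating Lemma 2.2(a) for $\xi_i$ against $z\sim\mathcal N(0,\varepsilon_i^{-2})$ gives

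$$\mathbb E\left[\frac{\varepsilon_i}{\sqrt{s_i^2+\varepsilon_i^2}}\,e^{\eta_i^2/2}\right]=1.$$

Since $s_i\le r\varepsilon_i$, we obtain $\mathbb Ee^{\eta_i^2/2}\le2r$. Hence $\mathbb E\max_i\eta_i\le\sqrt{2\log(2r^2)}$. Finally,

$$h(X)-X^Tx^0\le\|\xi\|_{\mathcal B}\le\|s+\varepsilon\|_{\mathcal B}\max_i\eta_i\le2\beta\sigma\max_i\eta_i.$$

Taking expectations completes the proof. ∎

The proposition applies to the following families. Here $|a|$ denotes the vector of absolute values.

*Packing.* Suppose that $P=\{x\ge0:A'x\le b'\}$ with $A'\ge0$, as in production planning. Take $T=I$, $x^0=0$, and $\mathcal B=\{a:|a|\in P\}$. The positive and negative parts of any $a\in\mathcal B$ lie in $P$, so $\beta=1$. The gap is $O(\sqrt L)$.

*Complete transportation and assignment.* Suppose that all $M$ arcs between sources and sinks are present and uncapacitated. Normalize the supplies $p_i$ and the demands $q_j$ to sum to one. Take $x^0_{ij}=p_iq_j$ and $\mathcal B=\{a:|a|\le x\text{ for some }x\in P\}$. Define

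$$(Ta)_{ij}=a_{ij}-q_j\sum_la_{il}-p_i\sum_ka_{kj}+p_iq_j\sum_{k,l}a_{kl}.$$

Then $Tx=x-x^0$ for $x\in P$, and $Ta$ always has zero row and column sums. If $|a|\le x$, then $|Ta|\le x+3x^0$, so $(x+3x^0\pm Ta)/4\in P$. Thus $\beta=2$, and the gap is $O(\sqrt L)$.

*Routing in an acyclic network.* Let $P$ be the convex hull of the paths between two given nodes of an acyclic network with $M$ arcs. Fix a reference path $\pi_{uw}$ for each pair of nodes joined by a path. The columns of $T$ are the vectors $\pi_{uy}+\pi_{yw}-\pi_{uw}$, together with $e-\pi_{uw}$ for each arc $e=(u,w)$. Thus $r=O(M^3)$. Let $x^0$ be the reference path from origin to destination.

By repeatedly bisecting a path $x$, we write $x-x^0$ as a sum of distinct columns. These columns form at most $\lceil\log_2M\rceil+1$ layers, with the single-arc columns placed in the last layer. Within a layer, the columns are differences of routes across arc-disjoint segments of $x$. Any signed sum of one layer is therefore a difference of two origin–destination paths.

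Let $\mathcal B$ consist of all sign changes of these coefficient vectors. Then $\beta=O(L)$, and the gap is $O(L^{3/2})$.

Our last result covers LPs with a sufficiently central feasible point. Its proof adapts the martingale transform estimates for $\ell_\infty^m$ (see [10]) and appears in the appendix.

**PROPOSITION 5.2.** *Suppose that (1.1) has a feasible point $z>0$ such that $x\le\beta z$ for every feasible $x$. Then $W^s\le C\beta\log(2m)\,W^b$.*

If the feasible region of (1.1) is centrally symmetric, its center gives $\beta=2$ once identically zero variables are removed. In that case, a gap polynomial in $M$ requires an LP whose size is exponential in a power of $M$.

## 6. Conclusion.

For independent Gaussian priors, we have determined the worst-case value of sequential measurement in a bounded LP, up to powers of $\log M$. It is $N^{1/4}$ for small budgets and at most $M^{1/6}$ for all budgets. For the packing, transportation, and routing problems of section 5, a single batch comes within a polylogarithmic factor of every sequential policy, including KG, under any Gaussian prior.

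Two questions remain open. For unrestricted correlations, our bounds place the exponent of $M$ between $1/6$ and $1/3$. Also, the LP in Theorem 4.1 has exponentially many auxiliary variables. We do not know whether a polynomial gap can occur in an LP of polynomial size, or in a general capacitated network flow problem.

## Appendix. Proofs.

### A.1. Proof of Corollary 3.4.

Let $x^0$ be optimal for $c^0$, and put $f(y)=V(c^0+y)-V(c^0)-y^Tx^0$. This function is convex, polyhedral, and nonnegative, with $f(0)=0$. Fix any $\nu>\max_n\mathbb Ef(Y_n)$.

For $s\ge8\nu$, let $\|\cdot\|_s$ be the gauge of the polyhedron $\{y:f(y)\le s,\ f(-y)\le s\}$. It is the support function of a symmetric polytope $P_s$. By Markov's inequality,

$$\mathbb P(\|Y_n\|_s>1)\le2\nu/s\le1/4.$$

The mean of a Gaussian seminorm is at most a constant times its median [11], so $\mathbb E\|Y_n\|_s\le C$. Applying the hypothesis to $P_s$ gives $\mathbb E\|X\|_s\le C\gamma$ for every policy. The same probability bound, applied to each scalar $z^TY_n$, gives

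$$\sigma_s^2:=\max_n\max_{z\in P_s}z^T\Gamma(n)z\le\frac C{\log(s/\nu)}.$$

Fix a policy, and suppose that the event $E=\{\|X\|_s>\rho\}$ has probability $p>0$. The conditional law of $Z=(Z_1,\dots,Z_N)$ given $E$ has relative entropy $\log(1/p)$ with respect to the standard Gaussian law. Talagrand's transportation inequality, with the coordinatewise coupling used in its proof [17], realizes this law as follows. There is a standard normal vector $\tilde Z$ such that $Z_t$ is a function of $\tilde Z_1,\dots,\tilde Z_t$, and

$$\mathbb E|Z-\tilde Z|^2\le2\log(1/p).$$

Each index $j^t$ is then a function of $\tilde Z_1,\dots,\tilde Z_t$. Therefore $\sum_tv_t\tilde Z_{t+1}$ is distributed as the change in posterior mean under another policy. By (2.2), it differs from $X$ by at most $\sigma_s|Z-\tilde Z|$ in the seminorm $\|\cdot\|_s$. Consequently,

$$\rho\le\mathbb E\big(\|X\|_s\mid E\big)\le C\gamma+\sigma_s\sqrt{2\log(1/p)}.$$

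Take $\rho$ to be a sufficiently large absolute multiple of $\gamma$. Then $p\le(\nu/s)^2$ for all $s\ge8\nu$, and so $\mathbb P(f(X/\rho)>s)\le(\nu/s)^2$. Integrating over $s$ gives $\mathbb Ef(X/\rho)\le9\nu$. By convexity, $\mathbb Ef(X/(9\rho))\le\nu$.

Let $\nu$ decrease to $\max_n\mathbb Ef(Y_n)$, and use $\mathbb EX=\mathbb EY_n=0$. ∎

### A.2. Proof of Proposition 5.2.

We work in $\mathbb R^m$. Fix a policy, let $x^*$ be a feasible point maximizing $X^Tx$, and put $H^t=\mathbb E(x^*Z_{t+1}\mid\mathcal F^t)$. Then $AH^t=0$ and

$$\mathbb Eh(X)=\mathbb E\sum_tv_t^TH^t.$$

Fix $i$ and let $a_t=(H_i^t/(\beta z_i))^2$. The variable $x_i^*/(\beta z_i)$ takes values in $[0,1]$. By the Cauchy–Schwarz inequality, $a_t$ is at most the conditional variance of the next increment of its Doob martingale. Thus

$$\mathbb E\Big(\sum_{s\ge t}a_s\,\Big|\,\mathcal F^t\Big)\le\frac14.$$

Expanding over ordered indices and conditioning repeatedly gives $\mathbb E(\sum_ta_t)^p\le p!\,4^{-p}$ for each integer $p\ge1$. Hence $\mathbb E\exp(2\sum_ta_t)\le2$. Summing this bound over $i$ and applying Jensen's inequality yields

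$$\mathbb E\max_i\sum_t(H_i^t/z_i)^2\le\tfrac12\beta^2\log(2m). \tag{A.1}$$

Take standard normal variables $Z_t'$, independent of each other and of $\mathcal F^N$. Set

$$Y=\sum_tv_tZ'_t,\qquad D=\sum_tH^tZ'_t,\qquad \theta=\max_i|D_i|/z_i.$$

Then $\mathbb EY^TD=\mathbb Eh(X)$. When $\theta>0$, the points $z\pm D/\theta$ are feasible, so $Y^TD\le\theta\|Y\|/2$. This inequality is trivial when $\theta=0$.

Given $\mathcal F^N$, the vector $Y$ is distributed as $Y_{n^N}$. By (2.3) and the equivalence of Gaussian moments [11], $\mathbb E\|Y\|^2\le C(W^b)^2$. The vector $D$ is also conditionally Gaussian, so (A.1) gives $\mathbb E\theta^2\le C\beta^2\log^2(2m)$. The Cauchy–Schwarz inequality completes the proof. ∎
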